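# Learning in Contractive Games with General Response Functions: The Two Ways to Converge

Claude

*Autonomous unpublished manuscript*

## Abstract

Two families of learning rules are known to reach equilibrium in every strongly contractive (strongly monotone) game. One consists of mirror rules, such as the replicator dynamic. The other consists of δ-passive rules, such as the Smith and Brown–von Neumann–Nash (BNN) dynamics. The two convergence proofs do not combine, and it has been open whether mixtures of these rules, or any other rules, share the guarantee.

We settle this question for rules whose speed is proportional to the payoff scale. A family of such rules converges in all strongly contractive games if and only if all its members are mirror rules or all are δ-passive. The proof rests on the *implicit penalty* created by an asymmetric response, an effect identified in analog in-memory training. As an application, the mixture of the replicator, Smith and BNN dynamics with weights $a,b,c$ has the guarantee exactly when $a\le b+2c$ or $b=c=0$. Every other mixture has an attracting cycle in some strongly contractive game. We also show that a residual variable removes these cycles.

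## 1 Introduction

Contractive games, also called stable or monotone games, include zero-sum games, concave potential games and standard models of traffic congestion [2]. Many simple learning rules reach equilibrium in them. The rule that a population actually follows is seldom known exactly, so it matters whether convergence survives a change of rule.

**Learning rules.** A population in state $x$ sees a payoff vector $p$ and moves with velocity $v(x,p)$. Write $t_\pm=\max(\pm t,0)$, and let $\hat p_i=p_i-\langle x,p\rangle$ on the simplex of $n$ strategies. The replicator, Smith [3] and BNN [4] rules are

$$
v^{\rm R}_i=x_i\hat p_i,\qquad
v^{\rm S}_i=\sum_j\big[x_j(p_i-p_j)_+-x_i(p_j-p_i)_+\big],\qquad
v^{\rm B}_i=(\hat p_i)_+-x_i\sum_j(\hat p_j)_+ .
$$

The first models imitation. In the other two, agents also try strategies that nobody uses.

**Two convergence arguments.** The replicator rule is a mirror rule, and under such rules a Bregman distance to the equilibrium decreases [5]. The Smith and BNN rules are δ-passive, and under such rules the rate of payoff gain decreases [2, 6].

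**Challenge of mixed rules.** Sandholm [7] proposed hybrids of imitation and experimentation because they have no rest points other than Nash equilibria. However, the replicator rule is not δ-passive [8], and the Smith rule is not a mirror rule. Martins, Certório and Hankins [9] point out this gap and bridge it for potential games. To our knowledge, it has remained open for contractive games.

### 1.1 Main results

We study the general form of the problem.

> **Q1)** *Which learning rules converge in every strongly contractive game?*

**From analog devices to populations.** With two strategies, let $x$ be the share of the first and $p$ its payoff advantage. Each rule above then has the form

$$
\dot x=q_+(x)p_+-q_-(x)p_-=F(x)p-G(x)|p|,\qquad F=\tfrac{q_-+q_+}{2},\quad G=\tfrac{q_--q_+}{2}. \tag{1}
$$

This is the continuous-time form of the analog update of Wu et al. [1]. The Smith rule, with $q_+=1-x$ and $q_-=x$, is their linear device after an affine change of variable.

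Wu et al. show that when $G\ne0$, a fluctuating signal acts as a penalty whose gradient is $G/F$ times the mean magnitude of the signal. In a game, the other populations can supply the fluctuation. We show that the resulting penalty excludes every route to convergence except δ-passivity.

This leaves many rules without a guarantee, which raises a second question.

> **Q2)** *Can the remaining rules be repaired without knowing their response functions?*

**Our contributions.**

- **C1)** We prove that mirror rules and δ-passive rules are the only convergent families (Theorem 1).
- **C2)** We find the exact convergence threshold for replicator–Smith–BNN hybrids, for every number of strategies (Theorem 2).
- **C3)** We adapt residual learning [1] to games. It removes the cycles using only bounds on the response (Theorem 3).
- **C4)** For monotone responses, we make the cycles attracting. The failure then persists for polynomial games and for small discrete steps (Theorem 4).

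### 1.2 Prior art

**Sufficient conditions.** Convergence of the two families is due to [2–6]. The pointwise form of δ-passivity used below appears in [8]. Certório et al. [10] prove δ-passivity for broad classes of mixtures without imitation, and we claim no novelty for the case $a=0$ of Theorem 2.

**Necessary conditions.** Earlier converse results destabilize a non-passive rule using payoffs that have their own internal dynamics [8, 11]. Those converses fail for ordinary games, as the replicator rule shows. Our games have no internal dynamics.

**Techniques.** The multipliers in our proof are analogous to those of Zames and Falb [12]. For linear feedback systems and optimization methods, cycles have been built from shifted copies of a signal in [13, 14]. Extending monotone maps by Kirszbraun's theorem goes back to Minty [15]. The implicit penalty and residual learning come from [1], which, like its follow-ups [16, 17], concerns minimization.

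## 2 Learning with Generic Response Functions

Let $\Omega\subset\mathbb R^m$ be open and convex. For a simplex, we take its relative interior and identify payoffs that differ by a constant.

**Definition 1 (Rule class).** A *rule* is a map $v:\Omega\times\mathbb R^m\to\mathbb R^m$ with the following properties.

- **(Homogeneity)** $v(x,\lambda p)=\lambda v(x,p)$ for $\lambda\ge0$.
- **(Positive correlation)** $S(x,p):=\frac12\langle p,v(x,p)\rangle>0$ for $p\neq0$.
- **(Regularity)** $v$ is locally Lipschitz and $S$ is $C^1$.

The class contains the three rules above and their mixtures. It also contains (1) for positive $C^1$ responses, and $v=M(x)^{-1}p$ for any $C^1$ Riemannian metric $M$. On each compact subset of $\Omega$, there are positive constants such that

$$
\langle p,v(x,p)\rangle\ge q_{\min}|p|^2,\qquad |v(x,p)|\le q_{\max}|p|, \tag{2}
$$

and $|v(x,p)-v(x',p)|\le C|x-x'||p|$.

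**Games.** Take finitely many populations with rules $v_i$ on domains $\Omega_i$. Let $V$ be the stacked rule on $\boldsymbol\Omega=\prod_i\Omega_i\subset\mathbb R^D$. A *game* is a locally Lipschitz map $\Phi:\boldsymbol\Omega\to\mathbb R^D$, and learning follows

$$
\dot x=V(x,\Phi(x)). \tag{3}
$$

The game is *contractive* if $\langle\Phi(x)-\Phi(x'),x-x'\rangle\le-\sigma|x-x'|^2$ with $\sigma=0$, and *strongly contractive* if this holds with some $\sigma>0$. Its interior Nash equilibria are the zeros of $\Phi$.

**Definition 2 (Safety).** A family $\mathcal V$ of rules is *safe* if the following holds for every finite list of rules from $\mathcal V$, with repetition allowed, and every strongly contractive game. Each solution of (3) that stays in a compact subset of $\boldsymbol\Omega$ converges to a zero of $\Phi$. A single rule $v$ is safe if $\{v\}$ is.

Global convergence implies safety, whatever the rule does at the boundary.

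**Definition 3 (The two families).** A rule is a *mirror rule* if $v(x,p)=\nabla^2h(x)^{-1}p$ for some $h$ with positive definite Hessian. It is *δ-passive* if, for all $(x,p)$,

$$
\nabla_pS=v,\qquad \langle\nabla_xS,v\rangle\le0. \tag{4}
$$

## 3 Implicit Penalty and the Classification of Safe Rules

### 3.1 Implicit penalty

Consider short payoff pulses $p_1,\dots,p_k$ whose effects on the state cancel:

$$
\sum_j v(x,p_j)=0.
$$

Their sum $\Pi=\sum_jp_j$ is the net payoff needed to keep the state in place while it is shaken. We say that $v$ has an *implicit penalty at $x$* if $\Pi\neq0$ for some such pulses. For the scalar rule (1),

$$
\Pi=\frac{G(x)}{F(x)}\sum_j|p_j|,
$$

which is the penalty gradient found in [1, Theorem 1].

**Lemma 1 (Implicit penalty).** *A rule has no implicit penalty at $x$ if and only if $v(x,\cdot)$ is linear.*

The proof is in Appendix A.

### 3.2 The two ways to converge

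**Theorem 1 (Classification).** *A family of rules is safe if and only if all its members are mirror rules or all its members are δ-passive. For every other family, (3) has a nonconstant periodic orbit in some Lipschitz, strongly contractive game.*

The proof is in Appendix B. A separation argument first shows that a safe family obeys a common inequality, which averages the correlation between state changes and payoff changes over time lags. If the lag zero has positive weight, fast inputs yield δ-passivity.

Otherwise, we insert a fast shake into a slow motion. Its implicit penalty would violate the inequality, so the rule is linear by Lemma 1. A test with two frequencies then shows that the metric is a Hessian.

> If one rule has an implicit penalty at one state, safety requires every rule in the family to be δ-passive everywhere.

**Corollary 1.**

1. *The scalar rule (1) is safe if and only if $q_+\equiv q_-$, or $q_+$ is nonincreasing and $q_-$ is nondecreasing.*
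2. *A Riemannian rule $v=M(x)^{-1}p$ is safe if and only if $M$ is a Hessian, or $\langle u,(\partial_uM(x))u\rangle=0$ for all $x,u$.*
3. *The family $\{v^{\rm R},v^{\rm S}\}$ is not safe, although each member is.*

The second alternative in item 2 says that $M$ is a Killing tensor. A non-Hessian example is $(1+|x|^2)I-xx^\top$ with $m\ge2$.

### 3.3 The threshold for hybrid dynamics

**Theorem 2 (Hybrid threshold).** *Let $n\ge2$ and $v=av^{\rm R}+bv^{\rm S}+cv^{\rm B}$, where $a,b,c\ge0$ are not all zero.*

1. *If $a\le b+2c$, then $v$ is δ-passive. In every Lipschitz contractive game on a product of closed simplices, every trajectory approaches the set of Nash equilibria.*
2. *If $a>b+2c>0$, then $v$ is not safe.*

The proof is in Appendix C. The remaining case $b=c=0$ is the replicator rule, which is the mirror rule of the negative entropy.

**Impact of experimentation.** Suppose an agent picks a candidate strategy by imitation with probability $\theta$, and uniformly otherwise. It then switches with probability proportional to the payoff gain. This gives $a=\theta$, $b=(1-\theta)/n$ and $c=0$. The rule is safe exactly when $\theta\le1/(n+1)$ or $\theta=1$. Thus an arbitrarily small amount of experimentation destroys the guarantee of pure imitation.

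## 4 Removing the Cycles by Residual Learning

Theorem 1 concerns rules without memory. Following [1], we now split the state as $x=w+\gamma P$, with a main variable $w$ and a residual $P$. The lower-level problem defines $P^*(w)$ by $P^*=\Phi(w+\gamma P^*)$. The upper level transfers the residual to $w$ until it vanishes:

$$
P=\frac{x-w}{\gamma},\qquad \dot x=V\big(x,\Phi(x)-P\big),\qquad \dot w=\beta P. \tag{5}
$$

Each population uses only its own state and payoffs. For the Euclidean rule, (5) is the heavy-anchor dynamic of Gadjov and Pavel [18].

**Theorem 3 (Convergence of residual learning).** *Let $\Phi:\mathbb R^D\to\mathbb R^D$ be $L$-Lipschitz and $\sigma$-strongly contractive, with zero $x^*$. Suppose $V$ satisfies (2) along a solution of (5), and*

$$
0<\gamma\le\frac{q_{\min}}{4Lq_{\max}},\qquad 0<\beta\le\frac{\sigma q_{\min}}{16L}.
$$

*Then $|x(t)-x^*|+|w(t)-x^*|=O(e^{-\beta\sigma t/4})$.*

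The proof is in Appendix D. For uniformly bounded responses on $\mathbb R^m$, as assumed in [1], convergence is global. On a simplex, the theorem excludes nonconvergent trajectories within any prescribed compact interior set.

## 5 Extension: Attracting Cycles and Perturbed Dynamics

Call a rule *monotone* if each compact subset of $\Omega$ has a constant $q>0$ with

$$
\langle v(x,p)-v(x,p'),p-p'\rangle\ge q|p-p'|^2 .
$$

Scalar rules and Riemannian rules are monotone. So is every hybrid with $a>0$, because $v^{\rm R}$ is Riemannian and $v^{\rm S},v^{\rm B}$ are gradients of convex functions of $p$.

**Theorem 4 (Robust failure).** *For an unsafe family of monotone rules, the cycle in Theorem 1 can be made exponentially attracting. Write $f(x)=V(x,\Phi(x))$. There are $\varepsilon>0$ and a compact neighborhood $\mathcal T\subset\boldsymbol\Omega$ of the cycle, containing no equilibrium, that is forward invariant under:*

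1. *every locally Lipschitz vector field within $\varepsilon$ of $f$ on $\mathcal T$;*
2. *every update $x\leftarrow x+\alpha g$ with $0<\alpha\le\varepsilon$ and $|g-f(x)|\le\varepsilon$.*

*If $\boldsymbol\Omega$ is bounded, some polynomial strongly contractive game also leaves $\mathcal T$ invariant and has no equilibrium in it.*

The proof is in Appendix E. Item 2 covers Euler and extragradient steps of small size. Item 1 covers non-homogeneous dynamics $\tilde v$ for which $\tilde v(x,\lambda p)/\lambda\to v(x,p)$ locally uniformly as $\lambda\downarrow0$. For these, use the game $\lambda\Phi$ and rescale time.

## 6 Conclusions and Limitations

Within the class of Definition 1, the two known reasons for convergence in strongly contractive games are the only ones. The classification reduces safety to pointwise conditions, which give an exact threshold for the classical hybrids.

Our counterexamples use nonlinear games, and we give no bound on their number of populations. We do not classify rules for affine games alone or for a fixed number of populations. Apart from Theorem 2(1), our convergence statements do not address trajectories that approach the boundary.

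# Appendix

## A Useful Lemmas and Proofs

In Appendices A and B, a *trajectory* of a rule is a pair $(x,p)$ with $\dot x=v(x,p)$, where the input $p$ is free. We use three further terms.

- A *loop* is a 1-periodic trajectory with $p\in C^1$.
- An *excursion* is a trajectory on a compact interval whose input is $C^1$ and vanishes near both ends.
- A *bump* is a smooth, nonnegative, compactly supported function with integral one.

By homogeneity, if $(x,p)$ is a trajectory, so is $(x\circ\vartheta,\ \dot\vartheta\cdot p\circ\vartheta)$ for every smooth nondecreasing $\vartheta$.

### A.1 Steering the state

**Lemma 2.**

1. *Each map $v(x,\cdot)$ is onto.*
2. *Uniformly for $x$ in a compact set and $x'$ near $x$, there is $\eta$ with $|\eta|=O(|x'-x|)$ such that the input $\chi(t)\eta$ carries $x$ to $x'$ for every bump $\chi$.*
3. *Any two states are joined by an excursion.*

*Proof.* By Brouwer's theorem, a continuous map $f$ with $\langle f(\eta),\eta\rangle\ge0$ on a sphere centered at $0$ has a zero in the closed ball. Applying this to $v(x,\eta)-z$ on a large sphere gives item 1.

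A small constant input $\eta$ carries $x$ in unit time to $\phi(\eta)=x+v(x,\eta)+O(|\eta|^2)$. On the sphere $|\eta|=2|x'-x|/q_{\min}$, with $x'$ close to $x$,

$$
\langle\phi(\eta)-x',\eta\rangle\ge\tfrac12q_{\min}|\eta|^2-O(|\eta|^3)\ge0 .
$$

So $\phi(\eta)=x'$ for some $\eta$ in this ball, and a time change gives item 2. Finitely many such moves along a segment give item 3. ∎

### A.2 Proof of Lemma 1

A linear $v(x,\cdot)$ is injective by (2), so it has no implicit penalty.

Conversely, suppose there is no implicit penalty. Given $z$, Lemma 2 provides preimages $p$ of $z$ and $p'$ of $-z$, and any such pair satisfies $p+p'=0$. Hence preimages are unique and the inverse map is odd. Preimages of $z$, $z'$ and $-z-z'$ also sum to zero, so the inverse is additive. It is positively homogeneous as well, and therefore linear. ∎

### A.3 From a loop to a game

Let $d(s,t)\in[0,\frac12]$ denote distance on $\mathbb R/\mathbb Z$.

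**Lemma 3.** *Let $(X,Y)$ be a loop of a stacked rule such that, for some $\kappa>0$,*

$$
\langle X(t)-X(s),\,Y(t)-Y(s)\rangle\le-\kappa\,d(s,t)^2\qquad\text{for all }s,t. \tag{6}
$$

*For every large $K$ and then every small $r>0$, there is a Lipschitz, strongly contractive $\Phi:\mathbb R^D\to\mathbb R^D$ with*

$$
\Phi(X(t)+e)=Y(t)-Ke\qquad\text{whenever }e\perp\dot X(t),\ |e|\le r. \tag{7}
$$

*In particular, $X$ is a nonconstant periodic solution of (3).*

*Proof.* Let $A$ be a common Lipschitz constant of $X$, $Y$ and $\dot X=V(X,Y)$. Take $K\ge2A^2/\kappa$ and $r\le\kappa/(4AK)$.

Consider two pairs $(z,y)=(X(t)+e,\,Y(t)-Ke)$ as in (7), with parameters $(t,e)$ and $(s,e')$. Write $\Delta$ for their differences and $d=d(s,t)$. Taylor's formula and orthogonality bound both $|\langle\Delta X,e\rangle|$ and $|\langle\Delta X,e'\rangle|$ by $rAd^2/2$. By Young's inequality,

$$
\langle\Delta z,\Delta y\rangle\le-\kappa d^2+KrAd^2+Ad|\Delta e|-K|\Delta e|^2\le-\tfrac\kappa2d^2-\tfrac K2|\Delta e|^2 .
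$$

Also $|\Delta z|^2+|\Delta y|^2=O(d^2+|\Delta e|^2)$. Hence, for some $R>1$,

$$
2R\langle\Delta z,\Delta y\rangle+|\Delta z|^2+|\Delta y|^2\le0,
\quad\text{that is,}\quad
|\Delta y+R\Delta z|\le\sqrt{R^2-1}\,|\Delta z| .
$$

Thus $z\mapsto y+Rz$ is well defined and $\sqrt{R^2-1}$-Lipschitz. By Kirszbraun's theorem, a Lipschitz map from a subset of $\mathbb R^D$ to $\mathbb R^D$ extends to all of $\mathbb R^D$ with the same constant. Let $\Psi$ be such an extension. Then $\Phi(z)=\Psi(z)-Rz$ satisfies (7) and is strongly contractive with $\sigma=R-\sqrt{R^2-1}$. ∎

### A.4 A cycle or a multiplier

For a periodic $C^1$ function $f$ and $\tau\in(0,\frac12]$, let $D_\tau f(t)=(f(t+\tau)-f(t))/\tau$. Set $D_0f=\dot f$. Then $D_\tau f(t)$ is jointly continuous in $(t,\tau)$.

**Lemma 4.** *For every family $\mathcal V$, at least one of the following holds.*

*(i) Some finite stack of rules from $\mathcal V$ has a loop satisfying (6).*

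*(ii) There is a probability measure $\mu$ on $[0,\frac12]$ such that every loop of every rule in $\mathcal V$ satisfies*

$$
B(x,p):=\int\!\!\int_0^1\langle D_\tau x,D_\tau p\rangle\,dt\,d\mu(\tau)\ \ge0. \tag{8}
$$

*Proof.* Each loop has a profile $\ell(\tau)=\int_0^1\langle D_\tau x,D_\tau p\rangle\,dt$ in $C[0,\frac12]$. Let $\mathcal K$ be the convex hull of these profiles.

Suppose $\mathcal K$ misses the open cone of strictly negative functions. Hahn–Banach gives a nonzero continuous functional that is nonpositive on the cone and nonnegative on $\mathcal K$. By the Riesz theorem it is a positive measure, which proves (ii).

Otherwise, some convex combination of profiles is strictly negative, and we may take its weights to be rational. After repeating loops, we obtain loops $(x_j,p_j)$, $j\le J$, with $\sum_j\ell_j\le-2\kappa_0<0$. Uniform continuity makes Riemann sums converge uniformly. So for large $N$ and all $t,\tau$,

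$$
\frac1N\sum_{j\le J}\sum_{k=1}^{N}\langle D_\tau x_j,D_\tau p_j\rangle(t+k/N)\le-\kappa_0 .
$$

Stack the $JN$ shifted loops $(x_j,p_j)(\cdot+k/N)$. The result satisfies (6) with $\kappa=N\kappa_0$. ∎

## B Proof of Theorem 1: Classification of Safe Rules

### B.1 Main proof

**Sufficiency.** These are the known arguments [2, 5, 6], included for completeness. Let a solution of (3) stay in a compact set, which we may take to be convex.

For δ-passive rules, put $\mathcal S=\sum_iS_i(x_i,\Phi_i(x))$. By (4), contractivity and (2), there is $c_0>0$ such that, almost everywhere,

$$
\dot{\mathcal S}\le\big\langle\dot x,\tfrac d{dt}\Phi(x)\big\rangle\le-\sigma|\dot x|^2\le-c_0\mathcal S .
$$

Hence $\Phi(x)$ and $\dot x$ decay exponentially, and $x$ converges to a zero of $\Phi$.

For mirror rules, put $h=\sum_ih_i$ and $\mathcal D(z,x)=h(z)-h(x)-\langle\nabla h(x),z-x\rangle$. For fixed $z$,

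$$
\tfrac d{dt}\mathcal D(z,x)=\langle\Phi(x),x-z\rangle\le\langle\Phi(z),x-z\rangle-\sigma|x-z|^2. \tag{9}
$$

Take $z$ to be the time average $\bar x_T$ over $[0,T]$ and integrate. This gives $\int_0^T|x-\bar x_T|^2dt=O(1)$. Moreover, $\int_0^T\Phi(x)\,dt=\nabla h(x(T))-\nabla h(x(0))=O(1)$. Thus $\Phi(\bar x_T)\to0$, and $\Phi$ has a zero $x^*$ in the compact set. On that set $\mathcal D(x^*,x)$ is comparable to $|x-x^*|^2$, so (9) with $z=x^*$ gives convergence.

**Necessity.** In case (i) of Lemma 4, Lemma 3 produces a periodic orbit, so the family is unsafe. In case (ii), one of the next two lemmas applies. They complete the proof, because $\mu$ is common to the whole family.

**Lemma 5.** *If (8) holds and $\mu(\{0\})>0$, every rule in the family is δ-passive.*

**Lemma 6.** *If (8) holds and $\mu(\{0\})=0$, every rule in the family is a mirror rule.*

### B.2 Proof of Lemma 5

For a trajectory, let $E=\int\langle\dot x,\dot p\rangle\,dt$. Multiplying its duration by $\delta$ through a linear time change multiplies $E$ by $\delta^{-2}$.

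**(Step 1) Closed excursions have $E\ge0$.** Take an excursion on $[0,1]$ that returns to its initial state. Compress it into $[0,\delta]$ and let the state rest until time $1$. The profile $\ell_\delta$ of this loop satisfies

$$
\ell_\delta(0)=\delta^{-2}E,\qquad
|\ell_\delta(\tau)|\le\delta^{-2}\|\dot x\|_2\|\dot p\|_2,\qquad
|\ell_\delta(\tau)|\le4\tau^{-2}\|x\|_\infty\|p\|_1\ \ (\tau>0).
$$

The norms refer to the original excursion. By dominated convergence, $0\le\delta^2\int\ell_\delta\,d\mu\to\mu(\{0\})E$.

**(Step 2) Closedness is unnecessary.** Given any excursion, append a return excursion from Lemma 2 and slow it down. The contribution of the return tends to zero, so $E\ge0$.

The same holds for Lipschitz inputs that vanish at both ends. Indeed, extend such an input by zero and mollify it. Then $x$ and $\dot x$ converge uniformly, and $\dot p$ converges in $L^1$.

**(Step 3) The pointwise conditions.** Start at $x_0$ with input $p(t)=p_0+t\eta$ on a short interval $[0,T]$. Precede it by a linear ramp from $0$ to $p_0$, solving backward from $x_0$. Follow it by a linear ramp from $p(T)$ to $0$.

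As the ramps become instantaneous, the first contributes $\int_0^1\langle v(x_0,sp_0),p_0\rangle\,ds=S(x_0,p_0)$ to $E$. The second contributes $-S(x(T),p(T))$. Therefore

$$
S(x(T),p(T))-S(x_0,p_0)\le\int_0^T\langle v(x,p),\eta\rangle\,dt .
$$

Divide by $T$ and let $T\to0$ to obtain $\langle\nabla_xS,v\rangle+\langle\nabla_pS-v,\eta\rangle\le0$ at $(x_0,p_0)$. Since $\eta$ is arbitrary, (4) follows. ∎

### B.3 Proof of Lemma 6

The form $B$ is symmetric and bilinear on periodic $C^1$ functions, and $|B(f,g)|\le\|\dot f\|_\infty\|\dot g\|_\infty$. For smooth $f$,

$$
B(f,g)=\int_0^1\langle\Lambda f,g\rangle\,dt,\qquad
\Lambda f(t)=\int\frac{2f(t)-f(t+\tau)-f(t-\tau)}{\tau^2}\,d\mu(\tau),
$$

and $\Lambda f$ is continuous. The operator $\Lambda$ multiplies harmonics of frequency $k$ by

$$
\psi_k=\int2\tau^{-2}(1-\cos2\pi k\tau)\,d\mu(\tau).
$$

For $0<s\le\pi$ we have $1-\cos2s<4(1-\cos s)$. Since $\mu(\{0\})=0$, it follows that

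$$
\psi_1>0,\qquad \psi_2<4\psi_1. \tag{10}
$$

Fix a rule and a state $x_0$, and put $v_0=v(x_0,\cdot)$. A *frozen loop* is a 1-periodic $C^1$ pair $(\xi,p)$ such that $\dot\xi=v_0(p)$ and $p$ vanishes on some interval.

**(Step 1) Every frozen loop has $B(\xi,p)=0$.** Shift time so that $p=0$ on an interval $[t_0,1]$. Drive the rule from $x_0$ with input $\epsilon p$. Then $\dot x=\epsilon\dot\xi+O(\epsilon^2)$, so $x(t_0)=x_0+O(\epsilon^2)$.

By Lemma 2, an input $\chi\eta$ with $|\eta|=O(\epsilon^2)$ returns the state to $x_0$, where $\chi$ is a fixed bump in $(t_0,1)$. The resulting loop has $B=\epsilon^2B(\xi,p)+O(\epsilon^3)$. Hence $B(\xi,p)\ge0$.

The pair $(-\xi(-t),p(-t))$ is also a frozen loop, and its value of $B$ has the opposite sign. Thus $B(\xi,p)=0$.

**(Step 2) There is no implicit penalty.** Suppose $\sum_jv_0(p_j)=0$, and let $\Pi=\sum_jp_j$. We construct a slow frozen loop and a fast one.

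Choose $s\in(0,\frac14)$ with $\mu((2s,\frac12])>0$. Let $\varphi$ be a smooth function on the circle that equals $1$ on $[-s,s]$, vanishes outside $(-2s,2s)$, and is monotone on the two intervals between. Then $\Lambda\varphi(0)>0$. By Lemma 2, choose $p^\uparrow,p^\downarrow$ with $v_0(p^\uparrow)=\Pi$ and $v_0(p^\downarrow)=-\Pi$. The slow loop is the smooth pair

$$
\xi^{\rm s}=\varphi\,\Pi,\qquad p^{\rm s}=(\dot\varphi)_+\,p^\uparrow+(\dot\varphi)_-\,p^\downarrow .
$$

For $\delta<s$, take bumps $\chi_j$ with disjoint supports in $(-\delta,\delta)$. The fast loop has input $p^{\rm f}=\sum_j\chi_jp_j$. Its state $\xi^{\rm f}$ vanishes outside $(-\delta,\delta)$ and is bounded independently of $\delta$.

The two inputs have disjoint supports, so the sum of the two loops is again a frozen loop. Applying Step 1 to all three gives

$$
0=B(\xi^{\rm s},p^{\rm f})+B(\xi^{\rm f},p^{\rm s})
=\int_0^1\Lambda\varphi\,\langle\Pi,p^{\rm f}\rangle\,dt+\int_0^1\langle\xi^{\rm f},\Lambda p^{\rm s}\rangle\,dt .
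$$

As $\delta\to0$, the right side tends to $\Lambda\varphi(0)|\Pi|^2$. Hence $\Pi=0$. Since $x_0$ was arbitrary, Lemma 1 gives $v(x,p)=M(x)^{-1}p$ for invertible matrices $M(x)$.

**(Step 3) $M$ is symmetric.** By Step 1, the quadratic form $Q(\xi)=B(\xi,M(x_0)\dot\xi)$ vanishes on every smooth $\xi$ that is zero on an interval. A partition of unity splits any smooth periodic $\xi$ into pieces supported on arcs of length $1/3$. The form $Q$ vanishes on each piece and on each sum of two pieces. By polarization, $Q\equiv0$.

For $\xi=u\cos2\pi t+w\sin2\pi t$, this gives

$$
0=Q(\xi)=\pi\psi_1\big(\langle u,M(x_0)w\rangle-\langle w,M(x_0)u\rangle\big).
$$

So $M$ is symmetric. Since $S=\frac12\langle p,M^{-1}p\rangle$, Definition 1 shows that $M$ is positive definite and $C^1$.

**(Step 4) $M$ is a Hessian.** Let $T(u,w,z)=\langle u,(\partial_zM(x_0))w\rangle$, which is symmetric in $u$ and $w$. For smooth periodic $\xi$ and small $\epsilon$ of either sign, the pair $x=x_0+\epsilon\xi$, $p=M(x)\dot x$ is a loop. Using $Q\equiv0$ in (8) gives

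$$
0\le B(x,p)=\epsilon^3\int_0^1T(\Lambda\xi,\dot\xi,\xi)\,dt+o(|\epsilon|^3).
$$

The integral therefore vanishes.

Take $\xi=u\cos2\pi t+w\sin4\pi t$. Only terms with two factors $u$ and one factor $w$ have nonzero mean, and the integral equals

$$
\tfrac\pi2\big[-\psi_2T(w,u,u)+2\psi_1T(u,w,u)-\psi_1T(u,u,w)\big].
$$

Thus $T(u,u,w)=\rho\,T(u,w,u)$, where $\rho=2-\psi_2/\psi_1>-2$ by (10). Polarizing in $u$ gives

$$
2T(u,z,w)=\rho\,\big[T(u,w,z)+T(z,w,u)\big].
$$

Exchange $w$ and $z$ and subtract, to obtain $(2+\rho)\,[T(u,z,w)-T(u,w,z)]=0$.

Hence $\partial_kM_{ij}=\partial_jM_{ik}$ throughout the convex set $\Omega$. By the Poincaré lemma, $M$ is the Jacobian of a vector field. Since $M$ is symmetric, that field is a gradient, so $M=\nabla^2h$. ∎

### B.4 Proof of Corollary 1

The rule (1) is a mirror rule exactly when $q_+\equiv q_-$, in which case $h''=1/q_+$. It always satisfies $\partial_pS=v$, and

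$$
2v\,\partial_xS=q_+q_+'\,p_+^3-q_-q_-'\,p_-^3 .
$$

This proves item 1.

A Riemannian rule satisfies $\nabla_pS=v$ and $\langle\nabla_xS,v\rangle=-\frac12\langle v,(\partial_vM)v\rangle$. The latter is odd in $v$, so it is nonpositive everywhere only if it vanishes. This proves item 2.

For item 3, the first calculation in Appendix C shows that $v^{\rm R}$ is not δ-passive and that $v^{\rm S}$ is not linear in $p$. ∎

## C Proof of Theorem 2: The Hybrid Threshold

**Above the threshold.** For the payoff $p=e_1$,

$$
2S=v_1=q(x_1),\qquad q(s)=as(1-s)+b(1-s)+c(1-s)^2 .
$$

Hence $\langle\nabla_xS,v\rangle=\frac12q'(x_1)q(x_1)$. If $q'(0)=a-b-2c>0$, this is positive for small $x_1>0$, and the rule is not δ-passive.

As $x_1\to0$, we have $v_1(x,e_1)\to b+c$ and $v_1(x,-e_1)\to0$. If $b+c>0$, the rule is therefore not linear in $p$. Theorem 1 now gives item 2.

**Below the threshold.** Let $Z$ equal $\hat p_i$ with probability $x_i$, so that $\mathbb EZ=0$. Define

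$$
H=\max_j\hat p_j,\qquad m_2=\mathbb EZ^2,\qquad s_k=\sum_j(\hat p_j)_+^k,\qquad U_k=\sum_j\mathbb E(\hat p_j-Z)_+^k,
$$

$$
g(z)=\sum_j(\hat p_j-z)_+^2,\qquad W=\mathbb E[Zg(Z)].
$$

Then $2S=am_2+bU_2+cs_2$, and direct differentiation gives $\nabla_pS=v$.

With $p$ fixed, the derivatives of $m_2$, $U_2$ and $s_2$ along a tangent vector $u$ are $\sum_iu_i\hat p_i^2$, $\sum_iu_ig(\hat p_i)$ and $-2s_1\langle p,u\rangle$. Substituting the three rules gives the following table.

| Derivative of | along $v^{\rm R}$ | along $v^{\rm S}$ | along $v^{\rm B}$ |
|---|---|---|---|
| $m_2$ | $\mathbb EZ^3\le Hm_2$ | $U_3+2W$ | $s_3-s_1m_2$ |
| $U_2$ | $W$ | at most $-U_3$ | at most $-s_3$ |
| $s_2$ | $-2s_1m_2$ | $-2s_1U_2$ | $-2s_1s_2\le-2s_3$ |

The two entries bounded in the middle row are

$$
\sum_j\mathbb E\big[(\hat p_j-Z)_+\big(g(\hat p_j)-g(Z)\big)\big]
\quad\text{and}\quad
\sum_j(\hat p_j)_+\big(g(\hat p_j)-\mathbb Eg(Z)\big).
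$$

Both bounds use $g(z)-g(\hat p_j)\ge(\hat p_j-z)^2$ for $z\le\hat p_j$. The second also uses Jensen's inequality $\mathbb Eg(Z)\ge g(0)$. Summing the table with its weights and using $s_1\ge H$,

$$
2\langle\nabla_xS,v\rangle\le a(a-3c)Hm_2+ab(U_3+3W)-b^2U_3-2bc\,s_1U_2+c(a-b-2c)s_3. \tag{11}
$$

We need two further estimates.

- Each term $\mathbb E[Z(\hat p_j-Z)_+^2]$ of $W$ is the covariance of $Z$ with a nonincreasing function of $Z$, so it is nonpositive. A term with $\hat p_j=H$ equals $\mathbb EZ^3-2Hm_2$. Hence $W\le-Hm_2$.
- We have $U_3+W=\sum_j\hat p_j\,\mathbb E(\hat p_j-Z)_+^2\le s_1U_2$.

Put $\lambda=a/(b+2c)\in[0,1]$, and substitute $s_1U_2\ge\lambda(U_3+W)$ in (11). The coefficient of $U_3$ becomes $-(1-\lambda)b^2$, and that of $W$ becomes $2ab+\lambda b^2$. Since $a-2b-3c\le-(b+c)$, we obtain

$$
2\langle\nabla_xS,v\rangle\le-a(b+c)Hm_2-(1-\lambda)\big(b^2U_3+2c^2s_3\big)\le0. \tag{12}
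$$

This proves δ-passivity, and the calculation is valid on the closed simplex.

**Global convergence.** In a Lipschitz contractive game, $\frac d{dt}\sum_iS_i\le\sum_i\langle\nabla_xS_i,v_i\rangle$ almost everywhere. By LaSalle's principle, the middle expression in (12) vanishes for every population on the ω-limit set, which is invariant. We show that $H=0$ there, which is the Nash condition.

If $\lambda<1$, this follows from $U_3\ge H^3$ and $s_3\ge H^3$.

If $\lambda=1$, then $Hm_2=0$ on the limit set. Suppose $\hat p_j=H>0$ at one of its points. Then $m_2=0$, so $x_j=0$ and $\dot x_j=(b+c)H>0$. Shortly afterwards, both $x_j$ and $\hat p_j$ are positive. This gives $Hm_2>0$, contradicting invariance. ∎

## D Proof of Theorem 3: Convergence of Residual Learning

Since $\gamma L\le\frac14$, the residual $P^*(w)$ exists and is unique by the contraction principle. Put $J(w)=w+\gamma P^*(w)$, so that $w=J-\gamma\Phi(J)$. Contractivity makes $J$ nonexpansive, and $J(x^*)=x^*$. Define

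$$
r=|w-x^*|,\qquad e=x-J(w),\qquad \epsilon=|P-P^*(w)|=|e|/\gamma .
$$

**Descent of the main variable.** We have $|P^*|\le L|J-x^*|\le Lr$ and $r\le\frac54|J-x^*|$. Therefore

$$
\langle P^*,w-x^*\rangle=\langle\Phi(J),J-x^*\rangle-\gamma|P^*|^2\le-\tfrac\sigma2r^2 .
$$

It follows that $\dot r\le-\frac{\beta\sigma}2r+\beta\epsilon$ almost everywhere.

**Descent of the residual.** The input $p=\Phi(x)-P$ satisfies $e=-\gamma p+\gamma(\Phi(x)-\Phi(J))$. Hence $\gamma|p|\ge\frac34|e|$, and (2) gives

$$
\langle e,\dot x\rangle\le-\gamma q_{\min}|p|^2+\gamma Lq_{\max}|e||p|\le-\tfrac12q_{\min}|e||p|\le-\tfrac38q_{\min}\epsilon|e| .
$$

Since $J$ is nonexpansive and $|\dot w|\le\beta(Lr+\epsilon)$, almost everywhere

$$
\gamma\dot\epsilon\le-\tfrac38q_{\min}\epsilon+\beta(Lr+\epsilon).
$$

**Combination.** Let $\mathbb V=r+\frac{\sigma\gamma}{4L}\epsilon$. Using $\sigma\le L$ and the bound on $\beta$,

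$$
\dot{\mathbb V}\le-\frac{\beta\sigma}4r+\Big(\frac54\beta-\frac{3\sigma q_{\min}}{32L}\Big)\epsilon
\le-\frac\beta4(\sigma r+\epsilon)\le-\frac{\beta\sigma}4\mathbb V .
$$

The result follows because $|x-x^*|\le r+\gamma\epsilon\le(4L/\sigma)\mathbb V$. ∎

## E Proof of Theorem 4: Robust Failure

By Appendix B, an unsafe family falls under case (i) of Lemma 4. Let $(X,Y)$ be the resulting loop. Inequality (6) gives $\dot X\ne0$, so $Y\neq0$ everywhere.

Fix a compact neighborhood of the orbit in $\boldsymbol\Omega$. On it, let $q$ be the monotonicity constant of $V$, and let $L_0$ be a Lipschitz constant of $V(\cdot,Y(t))$ for all $t$. Apply Lemma 3 with $K\ge(L_0+1)/q$. Choose $r$ so small that the closed $r$-neighborhood $\mathcal T$ of the orbit lies in the fixed neighborhood and $Kr<\min|Y|$.

Write $z\in\mathcal T$ as $X(t)+e$, where $X(t)$ is a nearest point of the orbit. Then $e\perp\dot X(t)=V(X(t),Y(t))$. By (7), $\Phi(z)\ne0$, and

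$$
\langle e,f(z)\rangle=\langle e,V(z,Y-Ke)-V(z,Y)\rangle+\langle e,V(z,Y)-V(X,Y)\rangle\le-|e|^2 .
$$

Along any $C^1$ curve through $z$, the upper right derivative of half the squared distance to the orbit is at most $\langle e,\dot z\rangle$. Under (3), the distance therefore decays at least as fast as $\exp(-t)$.

For a vector field within $r/2$ of $f$, this derivative is negative whenever the distance equals $r$. This proves item 1.

For a discrete update with $|g-f(z)|\le r/2$ and $\alpha\le\frac12$, the new squared distance is at most

$$
(1-2\alpha)|e|^2+\alpha r|e|+C\alpha^2\le r^2-\alpha r^2+C\alpha^2 ,
$$

where $C=(\max_{\mathcal T}|f|+r/2)^2$. This is at most $r^2$ for small $\alpha$, which proves item 2.

Finally, mollification approximates $\Phi$ uniformly and preserves $\sigma$. Approximate the mollified map in $C^1$ by a polynomial map on a ball containing $\boldsymbol\Omega$. A close enough approximation is $(\sigma/2)$-strongly contractive on that ball, has no zero in $\mathcal T$, and induces a vector field to which item 1 applies. ∎
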